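\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,esint,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Action functionals beyond convexity]{Limits of action functionals depending on\\ functions subharmonic on planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the $\Gamma$--limit of the action functionals induced by functions on $\RR^n$ that are subharmonic on every plane, rather than convex on every line, and converge to a $C^1$ function. A dry friction term appears at low speed. Among rotation invariant convex cones of Hessians, this is the largest one for which the result holds.
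\end{abstract}
\maketitle

\section*{Introduction}
This note asks how much convexity is needed in order to pass to the limit, as $f^h\to f$, in the functionals defined on $\C([0,1],\RR^n)$ by
$$
\Theta^f_{x_0,x_1}(\gamma)\defeq
\begin{cases}
\displaystyle\int_0^1\abs{\dot\gamma}^2+\abs{\partial f}^2(\gamma)\dd t\quad&\text{if }\gamma\in\AC,\ \gamma(0)=x_0,\ \gamma(1)=x_1;\\
+\infty&\text{otherwise}.
\end{cases}
$$

For uniformly $\lambda$--convex functions, $\Gamma$--convergence was obtained in \cite{ABB} on Hilbert spaces, and in \cite{AB} on Hadamard spaces and on a class of proper geodesic spaces. The case $f^h=\epsilon_hf$ is treated in \cite{MTV}, and the convergence of slopes and gradient flows without compactness is studied in \cite{MS}. All these results rest on convexity, or on $\mathrm{EVI}$ flows, which imply it. As far as we know, weaker conditions on the Hessian have not been considered. The most obvious one, a lower bound on the Laplacian, gives convergence of $\nabla f^h$ in $L^2_{\rm loc}$, which by itself says nothing about a given sequence of curves.

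We show that the right condition is a lower bound on the Laplacian \emph{along every two-dimensional plane}. It is satisfied by logarithmic potentials in every dimension, and by all subharmonic functions when $n=2$. Assume that the $f^h$ satisfy it and converge locally uniformly to $f\in C^1$. Let $w$ be the $\Gamma$--limit of the slopes $\abs{\partial f^h}$, which exists along a subsequence. We prove in Theorem \ref{main} that the actions $\Gamma$--converge, and that the limit Lagrangian is
$$
\begin{cases}
\abs{\dot\gamma}^2+\abs{\nabla f}^2&\text{if }\abs{\dot\gamma}^2\ge\abs{\nabla f}^2-w^2,\\
w^2+2\abs{\dot\gamma}\sqrt{\abs{\nabla f}^2-w^2}\quad&\text{otherwise}.
\end{cases}
$$
Thus the conclusion of \cite{ABB,AB} survives on every curve that is at least as fast as the gradient flow. A slower curve gains by stopping at points where the slope of $f^h$ is exceptionally small, and nothing else can be gained. In Theorem \ref{main1} we add an arbitrary Mosco convergent sequence of $\lambda$--convex functions, which gives an extension of the Euclidean case of \cite{ABB,AB}. In Section \ref{sectex} we show that every lower semicontinuous $w$ with $0\le w\le\abs{\nabla f}$ occurs, that the differentiability assumption cannot be dropped, and that the condition on the Hessians is optimal (Theorem \ref{sharp}).

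That optimal trajectories can wait at small defects is known in the homogenization of Hamilton--Jacobi equations \cite{ALB}, and dry friction is known to emerge from wiggly energies \cite{DFM}. Our task is to exclude that the defects line up into channels along which a curve can travel cheaply. This is done in Section \ref{sectcurves}, where Theorem \ref{trace} bounds a small power of the gradient along any Lipschitz graph by the oscillation of the function. For $n=2$ such a bound follows from the weak type estimate for the Cauchy transform. For $n\ge3$ it is false for general subharmonic functions, and a different argument is needed.

We span two minimal discs on opposite sides of an almost straight curve. Our functions are subharmonic on both (cf.\ \cite{HL}), and the two boundary fluxes almost cancel, so that they are in fact almost harmonic. Calder\'on's theorem \cite{Cal} then shows that one disc kills the negative frequencies of the gradient along the curve, and the other one the positive frequencies. To reach general functions and curves we use contact sets, in the spirit of the $W^{2,\epsilon}$ estimates of \cite[Chapter 7]{CC}, and a stopping time argument in the spirit of \cite{Dav,DS}. In Section \ref{sectmain}, the $\Gamma$--$\liminf$ inequality follows by the blow-up method of \cite{FM}.

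\section{Preliminaries}
Throughout, $n\ge2$ and $C$ is a constant that may change from line to line. The descending and the ascending slope are
$$
\abs{\partial f}(x)\defeq\limsup_{y\to x}\frac{(f(x)-f(y))^+}{\abs{x-y}},\qquad\abs{\partial^+f}\defeq\abs{\partial(-f)},
$$
with $\abs{\partial f}=+\infty$ where $f=+\infty$. Both are subadditive in $f$. For a curve $\sigma$ defined on any compact interval, we write $\Act^f(\sigma)\defeq\int\abs{\dot\sigma}^2+\abs{\partial f}^2(\sigma)\dd t$.

\begin{defn}
A continuous function is subharmonic on planes if its restriction to every affine two-dimensional plane is subharmonic. For $\lambda\in\RR$, $\Sub_\lambda$ is the set of locally Lipschitz $f:\RR^n\to\RR$ such that $f-\frac\lambda2\abs{\,\cdot\,}^2$ is subharmonic on planes.
\end{defn}
Functions subharmonic on planes are called $2$--plurisubharmonic in \cite{HL}. For smooth functions, the condition is that the two smallest eigenvalues of the Hessian have nonnegative sum. It is preserved by mollification, by locally uniform limits and by continuous suprema, and it implies subharmonicity in $\RR^n$.

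For a ball $B$ we set $\osc(u,B)\defeq\sup_Bu-\fint_Bu$. If $B'\subseteq B$ is another ball, then
\begin{equation}\label{doubling}
\osc(u,B')+\Big(\sup_Bu-\sup_{B'}u\Big)=\fint_{B'}\Big(\sup_Bu-u\Big)\le\frac{\abs{B}}{\abs{B'}}\osc(u,B).
\end{equation}

Suppose that lower semicontinuous functions $f^h$ $\Gamma$--converge to $f$, and that $\abs{\partial f^h}$ $\Gamma$--converge to $w$. Then $w$ is lower semicontinuous and $w\le\abs{\partial f}$. Indeed, if $s>\abs{\partial f}(x)$, then $x$ is a strict local minimizer of $f+s\abs{\,\cdot-x}$. Hence $f^h+s\abs{\,\cdot-x}$ has local minimizers $x^h\to x$, and at these points $\abs{\partial f^h}\le s$.

\begin{defn}
For $v\ge0$ and $0\le w\le s<+\infty$, let
\begin{equation}\label{lagr}
L(v,s,w)\defeq\sup_{E>-w^2}\big\{2v\sqrt{E+s^2}-E\big\}=
\begin{cases}
v^2+s^2&\text{if }v^2\ge s^2-w^2,\\
w^2+2v\sqrt{s^2-w^2}\quad&\text{otherwise},
\end{cases}
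\end{equation}
and let $L(v,+\infty,+\infty)\defeq+\infty$. We define $\Theta^{f,w}_{x_0,x_1}$ in the same way as $\Theta^f_{x_0,x_1}$, with integrand $L(\abs{\dot\gamma},\abs{\partial f}(\gamma),w(\gamma))$.
\end{defn}
Notice that $v^2\le L(v,s,w)\le v^2+s^2$. Item $ii)$ below replaces the interpolation lemma of \cite{ABB}.

\begin{prop}\label{basic}
Let $f^h,f\in\Sub_\lambda$ with $f^h\to f$ locally uniformly. Then
\begin{enumerate}[label=\roman*)]
\item $\nabla f^h\to\nabla f$ in $L^2_{\rm loc}$;
\item if $y^h\to x$ and $z^h\to x$, there are curves $\sigma^h:[0,\tau_h]\to\RR^n$ joining $y^h$ to $z^h$ with $\tau_h\to0$ and $\Act^{f^h}(\sigma^h)\to0$.
\end{enumerate}
\end{prop}
\begin{proof}
The measures $\Delta f^h-n\lambda$ are nonnegative and converge as distributions, so they are locally equibounded. Item $i)$ follows, since for $\phi\defeq f^h-f$ and $\chi\in C_c^\infty$ we have $\int\chi\abs{\nabla\phi}^2=\frac12\int\phi^2\Delta\chi-\int\chi\phi\dd(\Delta\phi)$.

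For $ii)$, we claim that every $u\in\Sub_0$ satisfies
\begin{equation}\label{radial}
\int_{B_r(y)}\frac{\abs{\nabla u}(z)}{\abs{z-y}^{n-1}}\dd z\le C\Big(\sup_{B_{2r}(y)}u-u(y)\Big).
\end{equation}
Take $y=0$ and $r=1$, and let first $n=2$. By the Riesz decomposition, $\sup_{B_2}u-u$ is a positive superposition of a nonnegative harmonic function and of Green functions $G(\,\cdot\,,\xi)$ of $B_2$. Each of these functions $\phi$ satisfies $\int_{B_1}\abs{\nabla\phi}/\abs{z}\le C\phi(0)$. When $\phi$ is harmonic in $B_{3/2}$, this follows from Harnack's inequality. When $\abs{\xi}<3/2$, it follows from $\abs{\nabla\phi}(z)\le C/\abs{z-\xi}$ and $2\pi\phi(0)=\log(2/\abs\xi)$. For $n\ge3$, we average the planar inequality over the planes through the origin. This gives \eqref{radial}, because the projections of a vector $p$ on the planes containing a given line have mean length at least $\abs p/C$.

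Let now $y^h,z^h\in B_r(x)$, and consider the path made of the segments $[y^h,m]$ and $[m,z^h]$. Averaging over $m\in B_r(x)$ in polar coordinates and using \eqref{radial} for $f^h-\frac\lambda2\abs{\,\cdot-x}^2$, we find such a path with
$$
\int\abs{\partial f^h}\dd s\le C\Big(\sup_{B_{5r}(x)}f^h-\inf_{B_{5r}(x)}f^h+\abs\lambda r^2\Big).
$$
Run at speed $1+\abs{\partial f^h}$, it takes time at most $4r$ and has action at most $8r+2\int\abs{\partial f^h}\dd s$. We conclude by choosing $r=r_h\to0$.
\end{proof}

We will use two classical results. The first one is the solution of Plateau's problem, with its boundary regularity; see \cite[Chapter I]{Str}. Here $\DD$ is the unit disc.
\begin{prop}\label{plateau}
For every smooth oriented Jordan curve $c\subseteq\RR^n$ there is a harmonic and weakly conformal map $X\in C^\infty(\overline\DD,\RR^n)$ whose restriction to $\partial\DD$ is an orientation preserving homeomorphism onto $c$.
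\end{prop}

For a finite complex measure $\mu$ on $\mathbb C$, let $\mathcal C\mu(\xi)\defeq\frac1{2\pi i}\int\frac{\dd\mu(z)}{z-\xi}$. Let $P_+$ and $P_-$ be the projections of $L^2(\RR)$ on positive and negative frequencies.
\begin{prop}\label{calderon}
There are absolute constants $\kappa_0,C>0$ such that, if $\psi:\RR\to\RR$ is $\kappa$--Lipschitz with $\kappa\le\kappa_0$ and $z(t)\defeq t+i\psi(t)$, then
\begin{enumerate}[label=\roman*)]
\item for $F\in L^2(\RR)$ with compact support, $\mathcal C(z_\#(F\dd t))(z(\,\cdot\,)-i\eta)$ converges a.e., as $\eta\searrow0$, to a function $G$ with $\|G+P_-F\|_{2}\le C\kappa\|F\|_2$;
\item if the support of $\mu$ does not meet $z(\RR)$, then $\abs{\{t:\abs{\mathcal C\mu(z(t))}>a\}}\le C\abs\mu(\mathbb C)/a$ for every $a>0$.
\end{enumerate}
\end{prop}
Item $i)$ follows from the Plemelj formula and the bounds for Calder\'on's commutators \cite{Cal,CMM}, by expanding the kernel in powers of $\psi$. For item $ii)$, see \cite[Chapters 2 and 3]{Tol}.

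\section{Slopes along curves}\label{sectcurves}
We begin with Lipschitz functions and almost straight curves.
\begin{prop}\label{flat}
There is $\delta=\delta(n)\in(0,1/2)$ with the following property. Let $A:\RR\to e_1^\perp$ be smooth, $\delta$--Lipschitz and supported in $[-1,3]$, and let $\gamma(t)\defeq te_1+A(t)$. Let $u$ be smooth and subharmonic on planes in $B_8$, with $\abs{\nabla u}\le1$ and $\abs u\le\delta$. Then
$$
\abs{\{t\in[0,2]:\abs{\nabla u}(\gamma(t))>1/2\}}\le1/4.
$$
\end{prop}
\begin{proof}
Constants in this proof depend only on $n$, and $\delta$ is small. Fix a smooth convex domain $D$ in the upper half-plane with $[-3,5]\times[0,1]\subseteq\overline D\subseteq B_6$. Fix also $\chi\in C^\infty(\RR^n,[0,1])$, equal to $1$ within distance $1/4$ of the segment $[0,2]e_1$ and to $0$ beyond distance $1/2$.

\smallskip\noindent\textsc{Step 1: a minimal disc}. Given a unit vector $e\perp e_1$, place $D$ in the plane with basis $e_1,e$. Let $c$ be the Jordan curve obtained from the positively oriented $\partial D$ by replacing $te_1$ with $\gamma(t)$ for $t\in[-1,3]$. Let $X$ be given by Proposition \ref{plateau}. Its image lies in the convex hull of $c$, hence in $B_7$. We denote by $\tau$ the unit tangent of $c$, and define the inner conormal $\nu$ by $\nu\dd s=-\partial_rX\dd\theta$. By conformality, $\abs\nu=1$ and $\nu\perp\tau$ a.e.\ on $c$. Let $\tau_0,\nu_0$ be the tangent and the inner normal at the corresponding point of $\partial D$. We claim that
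\begin{equation}\label{conormal}
\int_\DD\abs{\nabla X}^2\le C\quad\text{and}\quad\int_c\abs{\nu-\nu_0}^2\dd s\le C\delta.
\end{equation}
Fix $\bar x\in D$ and set $p(x)\defeq(\bar x-x)\cdot\nu_0$ on $\partial D$. Then $p\ge1/C$ and $\int_{\partial D}p=2\abs D$. Since $\nu\cdot\tau_0=O(\delta)$, integration by parts gives
$$
2\,\mathrm{Area}(X)=\int_\DD\abs{\nabla X}^2=\int_c(\bar x-x)\cdot\nu\dd s=\int_cp\,\nu_0\cdot\nu\dd s+O(\delta).
$$
By degree theory, the projection of $X(\DD)$ covers the points of $D$ at distance more than $C\delta$ from $\partial D$, so $\mathrm{Area}(X)\ge\abs D-C\delta$. Therefore $\int_cp\,(1-\nu_0\cdot\nu)\dd s\le C\delta$, and \eqref{conormal} follows.

\smallskip\noindent\textsc{Step 2: $u$ is almost harmonic on the disc}. Set $U\defeq u\circ X$ and $\tilde\chi\defeq\chi\circ X$. As $X$ is harmonic and weakly conformal, $\Delta U=\sum_{j=1,2}D^2u(\partial_jX,\partial_jX)\ge0$. Moreover $\int_\DD\Delta U=-\int_c\nabla u\cdot\nu\dd s\le C$, whence
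\begin{equation}\label{cacc}
\int_\DD\abs{\nabla U}^2=-\int_\DD U\Delta U-\int_cu\,\nabla u\cdot\nu\dd s\le C\delta.
\end{equation}
On $c$, the function $\chi$ vanishes outside $\gamma([-1,3])$, and on this arc $\nu_0=e$. By \eqref{conormal} and \eqref{cacc},
$$
0\le\int_\DD\tilde\chi\Delta U=-\int_c\chi\nabla u\cdot\nu\dd s-\int_\DD\nabla\tilde\chi\cdot\nabla U=-\int_\gamma\chi\,\partial_eu\dd s+O(\sqrt\delta).
$$
The same relation holds for the disc built with $-e$, and the last integral then changes sign. That integral is therefore $O(\sqrt\delta)$, and
\begin{equation}\label{mass}
\int_\DD\tilde\chi\Delta U\le C\sqrt\delta.
\end{equation}

\smallskip\noindent\textsc{Step 3: a complex coordinate}. Let $\zeta$ be holomorphic in $\DD$ with real part $X\cdot e_1$. It is smooth up to the boundary, where $\mathrm d\zeta=(\tau-i\nu)\cdot e_1\dd s$. Viewing $D$ as a subset of $\mathbb C$, its unit tangent is $(\tau_0-i\nu_0)\cdot e_1$. Hence, by \eqref{conormal}, we can normalize $\zeta$ so that each point of $\zeta(\partial\DD)$ is within $C\sqrt\delta$ of the corresponding point of $\partial D$, and has the same real part.

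On the arc $\gamma([-3,5])$ we have $\zeta=t+i\psi(t)$, with $\abs{\psi'}=\abs{\nu\cdot e_1}\abs{\dot\gamma}\le C\delta$ because $\nu\perp\dot\gamma$. We keep $\psi$ on $[-1,3]$, and redefine it outside so that it decreases linearly away from this interval at rate $C_1\sqrt\delta$. If $C_1$ is large, all of $\zeta(\partial\DD)$ lies on or above the graph $z(t)\defeq t+i\psi(t)$. Indeed, the points not coming from $\gamma([-3,5])$ either have height at least $1-C\sqrt\delta$, or have real part outside $(-3,5)$ and height at least $-C\sqrt\delta$. The region below the graph is connected and unbounded, so by the open mapping theorem it does not meet $\zeta(\overline\DD)$.

\smallskip\noindent\textsc{Step 4: conclusion}. Consider the $(1,0)$--form $\omega\defeq\tilde\chi\,(\mathrm dU+i\,{*}\mathrm dU)$. By \eqref{conormal}, \eqref{cacc} and \eqref{mass}, the measure $\mathrm d\omega$ has total variation at most $C\sqrt\delta$. On the boundary $\omega=F(t)\dd t$, where
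$$
F\defeq\chi(\gamma)\,\nabla u(\gamma)\cdot(\dot\gamma-i\abs{\dot\gamma}\nu)
$$
is bounded and supported in $[-1,3]$. For $\xi$ below the graph, $1/(\zeta-\xi)$ is holomorphic, so Stokes' theorem applied to $\omega/(\zeta-\xi)$ yields
$$
\mathcal C\big(z_\#(F\dd t)\big)(\xi)=\mathcal C(\zeta_\#\mathrm d\omega)(\xi).
$$
We take $\xi=z(t)-i\eta$, apply item $ii)$ of Proposition \ref{calderon} on this translated graph, and let $\eta\searrow0$ using item $i)$. We find that $P_-F$ is the sum of a function that is $O(\sqrt\delta)$ in weak $L^1$ and of one that is $O(\sqrt\delta)$ in $L^2$. By \eqref{conormal}, the same is true of $P_-F_e$, where
$$
F_e\defeq\chi(\gamma)\,(\partial_{e_1}u-i\partial_eu)(\gamma).
$$
Replacing $e$ with $-e$, it is also true of $P_-F_{-e}=P_-\overline{F_e}=\overline{P_+F_e}$. Hence $F_e=P_+F_e+P_-F_e$ tends to $0$ in measure as $\delta\to0$, uniformly in $u$ and $A$. We conclude by taking $e=e_2,\dots,e_n$.
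\end{proof}

From now on $\delta$ is as in Proposition \ref{flat}. We next remove the Lipschitz bound on $u$.
\begin{prop}\label{contact}
There is $K=K(n)$ with the following property. Let $u\in\Sub_0$, and let $\gamma:[0,1]\to\RR^n$ be Lipschitz with $\gamma(0)=0$ and $\abs{\dot\gamma-e_1}\le\delta/2$ a.e. Then, for $t$ in a set of measure at least $1/2$,
$$
\osc(u,B_\rho(\gamma(t)))\le K\rho\,\osc(u,B_{20})\quad\text{for every }\rho\in(0,1].
$$
\end{prop}
\begin{proof}
We can assume that $\sup_{B_{20}}u=0$ and $\osc(u,B_{20})=1$. For $x\in B_{10}$ set
$$
v(x)\defeq\max_{y\in\overline B_{20}}\big\{K^{-1}u(y)-\abs{x-y}\big\}.
$$
By \eqref{doubling}, the ball $\overline B_{\delta/2}(x)$ contains a point where $u\ge-(40/\delta)^n$. Thus $-\delta\le v\le0$ if $K$ is large. In particular the maximum is attained at some $y=x+z$ with $\abs z\le\delta$. So $v$ is a supremum of translates of $K^{-1}u$ plus constants, and it is subharmonic on planes. It is also $1$--Lipschitz. On the open set $W\defeq\{v>K^{-1}u\}$ we have $\abs{\nabla v}=1$ a.e., since $v$ grows at unit rate from $x$ towards a maximizer $y\ne x$.

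The curve $\gamma$ lies on the graph over $[0,2]$ of a $\delta$--Lipschitz map $A$ supported in $[0,5/2]$. Let $A_j$ be mollifications of $A$. We apply Proposition \ref{flat} to $A_j$ and to mollifications of $v(\,\cdot+z)$, with $\abs z<r<1$. By Fubini's theorem and Fatou's lemma,
$$
\fint_{B_r}\abs{\{t\in[0,2]:te_1+A_j(t)+z\in W\}}\dd z\le1/4.
$$
As $W$ is open, we can let $r\to0$ and $j\to\infty$. Returning to the original parameter, we get $\abs{\{t:\gamma(t)\in W\}}\le1/2$. Finally, if $x=\gamma(t)\notin W$, then $u\le u(x)+K\abs{\,\cdot-x}$ on $B_{20}$, while $\fint_{B_\rho(x)}u\ge u(x)$.
\end{proof}

\begin{thm}\label{trace}
For every $M\ge1$ there are $q,C>0$, depending only on $n$ and $M$, with the following property. If $u\in\Sub_0$ and $\gamma:[0,1]\to\RR^n$ is $M$--Lipschitz with $\gamma(t)\cdot e_1=t$, then
$$
\int_0^1\abs{\partial^+u}^q(\gamma(t))\dd t\le C\osc\big(u,B_{20M}(\gamma(0))\big)^q.
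$$
\end{thm}
\begin{proof}
For a dyadic interval $I\subseteq[0,1)$ with left endpoint $t_I$, set
$$
B_I\defeq B_{20M\abs I}(\gamma(t_I)),\quad\beta(I)\defeq\frac{\osc(u,B_I)}{\abs I},\quad m_I\defeq\fint_I\dot\gamma,\quad V(I)\defeq\int_I\abs{\dot\gamma-m_I}^2.
$$
Then $1\le\abs{m_I}\le M$, and $B_J\subseteq B_I$ if $J\subseteq I$. Let $K_1=K_1(n,M)\ge1$ be a constant to be chosen. Let $\mathcal F(I)$ be the family of maximal dyadic intervals $J\subsetneq I$ satisfying at least one of the conditions
\begin{enumerate}[label=(\alph*)]
\item $\abs{m_{J'}-m_I}>\delta/2$, where $J'$ is either $J$ or its sibling;
\item $\beta(J)>K_1\beta(I)$.
\end{enumerate}

\smallskip\noindent\textsc{Step 1: one generation}. The members of $\mathcal F(I)$ satisfying (a) come in pairs of siblings. Since $V(I)\ge\sum_{J\in\mathcal F(I)}\big(V(J)+\abs J\abs{m_J-m_I}^2\big)$, their total length is at most $8\delta^{-2}\big(V(I)-\sum_{J\in\mathcal F(I)}V(J)\big)$.

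We claim that the other members have total length at most $\abs I/2$. Consider the intervals that are maximal among those satisfying (a). Their parents are pairwise equal or disjoint. Define $\tilde\gamma$ on $I$ by replacing $\gamma$ with its chord on each of these parents. Then $\tilde\gamma$ is $M$--Lipschitz and $\abs{\dot{\tilde\gamma}-m_I}\le\delta/2$ a.e. After a similarity, Proposition \ref{contact} and \eqref{doubling} give $G\subseteq I$ with $\abs G\ge\abs I/2$ such that
\begin{equation}\label{good}
\osc(u,B_\rho(\tilde\gamma(t)))\le C\rho\,\beta(I)\quad\text{for }t\in G\text{ and }\rho\le\abs I.
\end{equation}
Let $J\in\mathcal F(I)$ not satisfy (a). None of its ancestors does, so $\tilde\gamma(t_J)=\gamma(t_J)$. If $J$ contains a point $t\in G$, then $B_J\subseteq B_{21M\abs J}(\tilde\gamma(t))$, and we get $\beta(J)\le C\beta(I)$. This follows from \eqref{good} and \eqref{doubling} if $21M\abs J\le\abs I$, and from \eqref{doubling} alone otherwise. For $K_1$ large it contradicts (b). Hence $J\cap G=\emptyset$, which proves the claim.

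Setting $\Phi(I)\defeq\abs I+8\delta^{-2}V(I)$, the two estimates give
\begin{equation}\label{packing}
\frac{\abs I}2\le\Phi(I)-\sum_{J\in\mathcal F(I)}\Phi(J).
\end{equation}

\smallskip\noindent\textsc{Step 2: iteration}. Let $\mathcal G_0\defeq\{[0,1)\}$ and $\mathcal G_{j+1}\defeq\bigcup_{I\in\mathcal G_j}\mathcal F(I)$. Let $N(t)$ be the number of generations $\mathcal G_j$ that cover $t$. Fix an integer $\Lambda\ge2+16M^2\delta^{-2}$. Summing \eqref{packing}, the descendants of any $I\in\mathcal G_j$, over all later generations, have total length at most $2\Phi(I)\le\Lambda\abs I$. Hence $\mathcal G_{j+2\Lambda}$ covers at most half of $I$, and
\begin{equation}\label{decay}
\abs{\{N>2\Lambda k\}}\le2^{-k}\quad\text{for every integer }k\ge0.
\end{equation}
By maximality and \eqref{doubling}, $\beta(J)\le2^{n+1}K_1\beta(I)$ for $J\in\mathcal F(I)$. Therefore, if $N(t)<\infty$, every dyadic $J\ni t$ satisfies $\beta(J)\le b(t)\defeq(2^{n+1}K_1)^{N(t)}\beta([0,1))$. Using \eqref{doubling} along the dyadic intervals that shrink to $t$, we obtain
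$$
\sup_{B_J}u-u(\gamma(t))\le2^{n+1}\abs J\,b(t).
$$
As $B_J\supseteq B_{\abs J}(\gamma(t))$, this gives $\abs{\partial^+u}(\gamma(t))\le Cb(t)$. For $q$ small, the statement follows from \eqref{decay}.
\end{proof}

We will use Theorem \ref{trace} in the following form.
\begin{prop}\label{nochannel}
Let $v_k\in\Sub_0$ converge to $0$ locally uniformly. Let $\gamma_k\in\AC([0,1],\RR^n)$ have equibounded lengths and converge uniformly to $t\mapsto te$, with $e\ne0$. Then, for every $\epsilon>0$, the sets $T_k\defeq\{t:\abs{\partial^+v_k}(\gamma_k(t))\le\epsilon\}$ satisfy
$$
\liminf_k\int_{T_k}\abs{\dot\gamma_k}\dd t\ge\abs e.
$$
\end{prop}
\begin{proof}
Assume that $e=\abs ee_1$, and fix a compact interval $Q\subseteq(0,\abs e)$. For $k$ large and $\xi\in Q$, let $y_k(\xi)$ be the first point of $\gamma_k$ on the hyperplane $\{x\cdot e_1=\xi\}$, and let $\ell_k(\xi)$ be the length travelled up to it. The functions $\ell_k$ are increasing and equibounded. By the maximal inequality, $\ell_k$, and hence $y_k$, is $M$--Lipschitz outside a set of measure $C/M$. Outside this set, $y_k$ coincides with an $(M+1)$--Lipschitz graph over $Q$. Applying Theorem \ref{trace} after a rescaling, and then letting $M\to\infty$, we see that $\abs{\partial^+v_k}\circ y_k\to0$ in measure on $Q$. So the projection of $\gamma_k(T_k)$ on the first axis has measure at least $\abs Q-o(1)$. As $Q$ is arbitrary, the claim follows.
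\end{proof}

\section{Subharmonic setting}\label{sectmain}
\begin{thm}\label{main}
Let $\lambda\in\RR$ and $f^h,f\in\Sub_\lambda$. Assume that $f^h\to f$ locally uniformly and that $\abs{\partial f^h}$ $\Gamma$--converge to $w$. Let $x_0^h\to x_0$ and $x_1^h\to x_1$. Then, in the $\C([0,1],\RR^n)$ topology,
$$
\Gamma\text{--}\lim_h\Theta^{f^h}_{x_0^h,x_1^h}(\gamma)=\Theta^{f,w}_{x_0,x_1}(\gamma)
$$
for every $\gamma$ such that $f$ is differentiable at $\mathcal H^1$--a.e.\ point of $\gamma([0,1])$. In particular, this holds for every $\gamma$ if $f\in C^1$.
\end{thm}
\begin{proof}
Both sides are infinite unless $\gamma\in H^1$ and $\gamma$ joins $x_0$ to $x_1$, so we assume this. By the area formula, $f$ is differentiable at $\gamma(t)$ for a.e.\ $t$ with $\dot\gamma(t)\ne0$.

\smallskip\noindent\textsc{Step 1: $\Gamma$--$\liminf$ inequality}. Let $\gamma^h\to\gamma$. We can pass to a subsequence along which the actions are bounded and tend to their lower limit, and $\mu_h\defeq(\abs{\dot\gamma^h}^2+\abs{\partial f^h}^2(\gamma^h))\dd t$ converge weakly to a measure $\mu$. Fix $t_0\in(0,1)$ at which $\mu$ has a finite density $\mu'(t_0)$ and $e\defeq\dot\gamma(t_0)$ exists. If $e\neq0$, we also require $f$ to be differentiable at $x\defeq\gamma(t_0)$. By \eqref{lagr}, it suffices to show that
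\begin{equation}\label{density}
\mu'(t_0)\ge2\abs e\sqrt{E+\abs{\partial f}^2(x)}-E\quad\text{for every }E>-w(x)^2.
\end{equation}
By the definition of $w$, we have $E+\abs{\partial f^h}^2\ge0$ in a fixed neighbourhood of $x$ for $h$ large. So, near $t_0$,
\begin{equation}\label{young}
\abs{\dot\gamma^h}^2+\abs{\partial f^h}^2(\gamma^h)\ge2\abs{\dot\gamma^h}\sqrt{E+\abs{\partial f^h}^2(\gamma^h)}-E.
\end{equation}
This settles the case $e=0$. Otherwise, let $p\defeq\nabla f(x)$ and $r_k\searrow0$, and set
$$
\gamma_k(t)\defeq\frac{\gamma^{h_k}(t_0+r_kt)-x}{r_k},\qquad v_k(y)\defeq\frac{f^{h_k}(x+r_ky)-f(x)}{r_k}-p\cdot y-\frac{\lambda r_k}2\abs y^2.
$$
Notice that $v_k\in\Sub_0$. If $h_k\to\infty$ fast enough, then $\gamma_k(t)\to te$ uniformly on $[0,1]$, $v_k\to0$ locally uniformly, and $\limsup_kr_k^{-1}\mu_{h_k}([t_0,t_0+r_k])\le\mu'(t_0)$. The last bound shows that the $\gamma_k$ have equibounded lengths. Let $T_k$ be as in Proposition \ref{nochannel}. By the subadditivity of the slope, for $k$ large,
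\begin{equation}\label{onT}
\abs{\partial f^{h_k}}(x+r_k\gamma_k(t))\ge\abs{\partial f}(x)-2\epsilon\quad\text{for every }t\in T_k.
\end{equation}
We integrate \eqref{young} over $[t_0,t_0+r_k]$, keeping the square root only on $t_0+r_kT_k$. Proposition \ref{nochannel} then gives \eqref{density}, as $k\to\infty$ and $\epsilon\searrow0$.

\smallskip\noindent\textsc{Step 2: curves that do not stop}. Let $\sigma\in H^1([a,b],\RR^n)$ take values in $\gamma([0,1])$, with $\dot\sigma\ne0$ a.e. We claim that there are curves $\sigma^h\to\sigma$ with
\begin{equation}\label{moving}
\limsup_h\Act^{f^h}(\sigma^h)\le\Act^f(\sigma).
\end{equation}
By item $i)$ of Proposition \ref{basic},
$$
\lim_h\fint_{B_r}\Act^{f^h}(\sigma+z)\dd z=\int_a^b\Big(\abs{\dot\sigma}^2+\fint_{B_r(\sigma(t))}\abs{\nabla f}^2\Big)\dd t.
$$
The same item, applied to the blow-ups of $f$, shows that $\fint_{B_r(x)}\abs{\nabla f}^2\to\abs{\nabla f}^2(x)$ as $r\to0$ at every differentiability point $x$. By dominated convergence, the right hand side tends to $\Act^f(\sigma)$. A diagonal argument gives \eqref{moving} with $\sigma^h=\sigma+z^h$ and $z^h\to0$.

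\smallskip\noindent\textsc{Step 3: $\Gamma$--$\limsup$ inequality}. Write $s$ for $\abs{\partial f}(\gamma)$. Set $\theta\defeq0$ where $\dot\gamma=0$, and $\theta\defeq\min\{1,\abs{\dot\gamma}/\sqrt{s^2-w(\gamma)^2}\}$ elsewhere. With the convention $0/0=0$,
\begin{equation}\label{split}
L(\abs{\dot\gamma},s,w(\gamma))=\frac{\abs{\dot\gamma}^2}\theta+\theta s^2+(1-\theta)w(\gamma)^2.
\end{equation}
Take a finite partition of $[0,1]$. On each of its intervals $I=[a,b]$, the formula $\sigma(\int_a^t\theta)\defeq\gamma(t)$ defines an $H^1$ curve on $[0,\int_I\theta]$, with $\dot\sigma\ne0$ a.e. Its action is the integral over $I$ of the first two terms in \eqref{split}. We insert in $\sigma$ a stop of duration $\int_I(1-\theta)$, at a point $y_I$ where $w$ attains its minimum on $\gamma(I)$. Concatenating, we obtain a curve $\hat\gamma$ on $[0,1]$ with $\hat\gamma(I)=\gamma(I)$ for every $I$.

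We approximate the moving pieces of $\hat\gamma$ by Step 2, and the stops by constant curves $y_I^h\to y_I$ with $\abs{\partial f^h}(y^h_I)\to w(y_I)$. We join these finitely many pieces to each other, and to $x_0^h$ and $x_1^h$, by item $ii)$ of Proposition \ref{basic}. The junctions have vanishing duration, length and action. After rescaling time by a factor $1+o(1)$, we get from \eqref{split}
$$
\Gamma\text{--}\limsup_h\Theta^{f^h}_{x_0^h,x_1^h}(\hat\gamma)\le\Theta^{f,w}_{x_0,x_1}(\gamma).
$$
As the mesh of the partition tends to $0$, $\hat\gamma\to\gamma$ uniformly. We conclude by the lower semicontinuity of the $\Gamma$--$\limsup$.
\end{proof}

\section{Mixed case}
The limit may have corners and take the value $+\infty$, provided that these singularities come from a convex summand.
\begin{thm}\label{main1}
Let $g^h,g:\RR^n\to\RR\cup\{+\infty\}$ be proper, $\lambda$--convex and lower semicontinuous, with $g^h$ Mosco converging to $g$. Let $u^h\in\Sub_\lambda$ be locally equi-Lipschitz and converge locally uniformly to $u\in C^1$. Set $f^h\defeq g^h+u^h$ and $f\defeq g+u$, and assume that $\abs{\partial f^h}$ $\Gamma$--converge to $w$. For $i=0,1$, let $x_i^h\to x_i$ with $\limsup_h\abs{\partial f^h}(x_i^h)<+\infty$. Then $\Theta^{f^h}_{x_0^h,x_1^h}$ $\Gamma$--converge to $\Theta^{f,w}_{x_0,x_1}$ in $\C([0,1],\RR^n)$.
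\end{thm}
\begin{proof}
We use three facts from \cite[Theorem 1.1, its proof, and Lemma 3.1]{ABB}, valid for any sequence $g^h$ as in the statement.
\begin{enumerate}[label=(\alph*)]
\item If $z^h\to x$, then $\liminf_h\abs{\partial g^h}(z^h)\ge\abs{\partial g}(x)$.
\item The actions of $g^h$ $\Gamma$--converge to that of $g$, if the endpoints converge with bounded slopes.
\item Item $ii)$ of Proposition \ref{basic} holds for $g^h$, if the slopes at $y^h$ and $z^h$ are bounded.
\end{enumerate}
The slopes of $f^h$ and $g^h$ differ by a locally equibounded amount. Hence, by (a), $w$ and $\abs{\partial f}$ are finite at the same points, and (c) holds for $f^h$ as well.

\smallskip\noindent\textsc{Step 1: $\Gamma$--$\liminf$ inequality}. By Fatou's lemma we can assume that $w(\gamma)<+\infty$ a.e. We repeat Step 1 of the proof of Theorem \ref{main}, taking $p\defeq\nabla u(x)$ and defining $v_k$ through $u^{h_k}$ and $u$. With $\ell(y)\defeq p\cdot y$, we have
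$$
\abs{\partial f^h}\ge\abs{\partial(g^h+\ell)}-\abs{\partial^+(u^h-\ell)}\quad\text{and}\quad\abs{\partial(g+\ell)}(x)=\abs{\partial f}(x).
$$
So \eqref{onT} follows from (a) applied to $g^h+\ell$, and the rest is unchanged.

\smallskip\noindent\textsc{Step 2: $\Gamma$--$\limsup$ inequality}. We repeat Step 3 of the proof of Theorem \ref{main}, choosing partition points at which $\abs{\partial f}(\gamma)<+\infty$ and using (c) for the junctions. What remains is to prove \eqref{moving}, with bounded slopes at the endpoints of $\sigma^h$, when $\sigma$ has finite action, finite slopes at its endpoints and $\dot\sigma\ne0$ a.e.

Given $\eta>0$, take $\tilde u\in C_c^\infty$ with $\abs{\nabla\tilde u-\nabla u}\le\eta$ near $\sigma$. Approximate the endpoints of $\sigma$ by recovery sequences for $w$. After a rescaling of time, (b) gives $\sigma^h\to\sigma$, with these endpoints, such that $\Act^{g^h+\tilde u}(\sigma^h)\to\Act^{g+\tilde u}(\sigma)$. Both terms of the action satisfy the $\liminf$ inequality, so the kinetic energies converge and $\dot\sigma^h\to\dot\sigma$ in $L^2$. Along $\sigma^h$, for $h$ large,
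$$
\abs{\partial f^h}\le\abs{\partial(g^h+\tilde u)}+\eta+\abs{\partial(u^h-u)}.
$$
The last term is equibounded. If we show that it tends to $0$ in measure, then \eqref{moving} follows by letting $\eta\searrow0$ diagonally.

Every blow-up $b$ of $u^h-u$ at a point $z$ near $\sigma$ is subharmonic and $C$--Lipschitz, with $b(0)=0$. Hence $\int_{B_2}b^-\le\int_{B_2}b^+\le C\abs{\partial^+(u^h-u)}(z)$, which gives
$$
\abs{\partial(u^h-u)}^{n+1}\le C\abs{\partial^+(u^h-u)}.
$$
It thus suffices to show that every weak$^*$ limit point $\vartheta$ of $\abs{\partial^+(u^h-u)}(\sigma^h)$ in $L^\infty$ vanishes. Let $t_0$ be a Lebesgue point of $\vartheta$ and of $\dot\sigma$, with $e\defeq\dot\sigma(t_0)\ne0$. We blow up $\sigma^h$ and $u^h$ at $t_0$ as in Step 1. Since $u\in C^1$, we can also arrange that $\dot\gamma_k\to e$ in $L^1$ and $\int_0^1\abs{\partial^+v_k}(\gamma_k)\dd t\to\vartheta(t_0)$. Proposition \ref{nochannel} then gives $\abs{T_k}\to1$ for every $\epsilon>0$, so $\vartheta(t_0)=0$.
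\end{proof}

\section{Examples}\label{sectex}
We first show that the friction term does occur, and then test our assumptions.

\begin{example}
Let $Q\defeq[0,1]^n$, and consider the potentials of a lattice of small charges,
$$
f^h(x)\defeq h^{-n}\sum_{y\in Q\cap h^{-1}\mathbb Z^n}\log\max\{\abs{x-y},h^{-n-1}\}.
$$
They belong to $\Sub_0$ and converge locally uniformly to the $C^1$ function $f\defeq\int_Q\log\abs{\,\cdot-y}\dd y$. Near a lattice point $y$, the sum of the other terms has equibounded gradient. So $f^h-f^h(y)\ge h^{-n}\log2-Ch^{-n-1}>0$ on the sphere of radius $2h^{-n-1}$ about $y$, for $h$ large, and $f^h$ has a local minimum inside it. Hence $w=0$ on $Q$, while $w=\abs{\nabla f}$ outside $Q$. Inside $Q$, the limit Lagrangian is $2\abs{\dot\gamma}\abs{\nabla f}$ whenever $\abs{\dot\gamma}\le\abs{\nabla f}$.
\end{example}

We will need a family of bumps. Given $\alpha,\rho>0$, let $\psi_0(r)\defeq c\,r(1+r^2)^{-(1+\alpha)/2}$, normalized so that $\max\psi_0=1$. Then $r^\alpha\psi_0$ is increasing and $\psi_0$ vanishes at infinity. Set $\psi(r)\defeq\chi(r)\psi_0(r/\epsilon)$, where $\chi$ is a smooth cut-off equal to $1$ on $[0,\rho/2]$ and to $0$ on $[\rho,\infty)$. For $\epsilon$ small, $\max\psi=1$ and $\psi'\ge-\alpha\psi/r-\rho$. In any dimension, $\phi_\rho(x)\defeq-\int_{\abs x}^\infty\psi$ is then smooth and supported in $\overline B_\rho$, with $\abs{\phi_\rho}\le\rho$. The range of $\nabla\phi_\rho$ is the closed unit ball and, in a radial frame,
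\begin{equation}\label{bump}
D^2\phi_\rho+\rho\,\mathrm{Id}\ge\frac{\psi(r)}r\diag(-\alpha,1,\dots,1).
\end{equation}

\begin{example}
Let $f\in\Sub_\lambda\cap C^1$, and let $w$ be any lower semicontinuous function with $0\le w\le\abs{\nabla f}$. Choose distinct points $y_j$ such that the pairs $(y_j,w(y_j))$ are dense in the graph of $w$. Take $\alpha=1$ and set
$$
f^h\defeq f+\sum_{j\le h}a_j\,\phi_{\rho_h}(\,\cdot-y_j),\qquad a_j\defeq\abs{\nabla f}(y_j)-w(y_j).
$$
We choose $\rho_h\to0$ so small that the supports are disjoint, $a_j\rho_h\le1/h$, and $\nabla f$ oscillates by at most $1/h$ on each support. Then $f^h\in\Sub_{\lambda-1/h}$ and $f^h\to f$ uniformly. The minimum of $\abs{\nabla f^h}$ on the $j$-th support is within $1/h$ of $w(y_j)$, so $\abs{\nabla f^h}$ $\Gamma$--converge to $w$. Thus every functional $\Theta^{f,w}$ of this form is a $\Gamma$--limit.
\end{example}

\begin{example}
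Differentiability cannot be dropped from Theorem \ref{main}, even if the limit is convex. On $\RR^2$, let $u(\xi,y)\defeq\sqrt{1+y^2}+\kappa\,\eta(y)\cos\xi$, where $\eta\in C^\infty_c(\RR)$ equals $1$ on $[-1,1]$. For $\kappa>0$ small, $\Delta u\ge0$, and $\abs{\partial_yu}\ge1/2$ when $\abs y\ge1$. Hence $\abs{\nabla u}\ge\kappa\abs{\sin\xi}$ everywhere. The functions $f^h\defeq h^{-1}u(h\,\cdot)$ are equi-Lipschitz and converge to $f=\abs y$. For $\gamma(t)\defeq(t,0)$ we have $\Theta^{f,w}_{\gamma(0),\gamma(1)}(\gamma)=1$. However, if $\gamma^h\to\gamma$, then \eqref{young} with $E=1$ gives
$$
\liminf_h\Act^{f^h}(\gamma^h)\ge2\fint_0^{2\pi}\sqrt{1+\kappa^2\sin^2\xi}\dd\xi-1>1.
$$
\end{example}

Finally, let $\mathcal K$ be a convex cone of symmetric $n\times n$ matrices that is invariant under orthogonal conjugation and contains the nonnegative matrices. We call a sequence of smooth functions $f^h$ \emph{admissible} if it converges locally uniformly to a smooth $f$, its slopes $\Gamma$--converge to some $w$, and $D^2f^h-\lambda\,\mathrm{Id}\in\mathcal K$ everywhere for some $\lambda$ independent of $h$.

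\begin{thm}\label{sharp}
The functionals $\Theta^{f^h}_{x^h_0,x^h_1}$ $\Gamma$--converge, for all admissible sequences and all convergent endpoints,
\begin{enumerate}[label=\roman*)]
\item to $\Theta^f_{x_0,x_1}$ if and only if every matrix in $\mathcal K$ is nonnegative;
\item to $\Theta^{f,w}_{x_0,x_1}$ if and only if the two smallest eigenvalues of every matrix in $\mathcal K$ have nonnegative sum.
\end{enumerate}
In particular, a lower bound on $\Delta f^h$ suffices for the convergence in $ii)$ if and only if $n=2$.
\end{thm}
\begin{proof}
Sufficiency follows from Theorem \ref{main}; in case $i)$ the gradients converge locally uniformly, so $w=\abs{\nabla f}$. For necessity, take $f(x)\defeq x\cdot e_n$.

If a matrix in $\mathcal K$ has a negative eigenvalue, then adding a nonnegative matrix and rescaling gives $\diag(-\alpha,1,\dots,1)\in\mathcal K$ for some $\alpha>0$. By \eqref{bump}, $f^h\defeq f+\phi_{1/h}$ is admissible along a subsequence. It has critical points tending to $0$. The constant curves at these points have zero action, whereas their limit has $\Theta^f_{0,0}=1$.

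If the two smallest eigenvalues of a matrix in $\mathcal K$ have negative sum, we average it with the conjugate matrix in which they are exchanged, so that both become negative. Adding a nonnegative matrix and rescaling gives $\diag(0,-\alpha,1,\dots,1)\in\mathcal K$ for some $\alpha>0$. Let $\pi$ be the projection on $e_1^\perp$, and let $\phi_{1/h}$ be the bump on $e_1^\perp$. Then $f^h\defeq f+\phi_{1/h}\circ\pi$ is admissible along a subsequence, and $\nabla f^h$ vanishes on a line $z^h+\RR e_1$ with $z^h\to0$. The curves $t\mapsto z^h+te_1$ have action $1$. Their limit has $\Theta^{f,w}_{0,e_1}=2$, because $L(1,1,w)=2$ for every $w\in[0,1]$.
\end{proof}

\end{document}
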